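# Deep learning with delayed feedback and desynchronized Hebbian updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a deep nonlinear network trained with Hebbian updates on independent examples does not need to synchronize its feedforward and feedback passes. In our networks the feedback weights are separate from the feedforward weights, plasticity is always on, and no activity is stored. Each layer receives its signals with a bounded, possibly random delay that is common to its units. An error therefore often meets the activity of a later example, and reciprocal synapses receive different increments.

We assume that the target reaches the output together with the feedforward signal, that thresholds are plastic, and that errors sometimes return before the example changes. The inputs are bounded, the non-linearity is smooth and bounded, and the loss is smooth and Lipschitz. We prove that the mismatched terms cancel exactly at every equilibrium of the mean dynamics. With weight decay, the equilibria are the critical points of the true loss plus a quadratic penalty, at any depth and width. If the thresholds adapt fast enough, or if the fraction of mismatched updates is below a fixed constant, the mean squared gradient over $N$ online steps is $O(N^{-1/2})$.

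It has been suggested that timing could be relaxed by showing examples of similar classes in sequence. We show that this can have the opposite effect: with mismatched updates, any tendency to repeat the class brings the mean dynamics close to chance on some linearly separable task. We also characterize the layer-wise timing schemes that preserve the critical points of the loss.

## 1 Introduction

Back-propagation makes two demands that a physical network has trouble meeting. The feedback weights must be the transposes of the feedforward weights. And each layer must hold its activity until the error for that same example comes back, and change its synapses only then.

Amit [1] addressed the first demand with *updated random feedback* (URFB). The feedback weights start at independent random values and receive the same Hebbian increments as the feedforward weights. In his experiments this performs nearly as well as back-propagation. He noted that it still requires identical increments at reciprocal synapses, and a tightly controlled sequence of updates. He asked whether the updates could be desynchronized, and suggested that this might work if images of similar classes were shown one after another.

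These two requirements are linked. A feedforward synapse sits on a neuron of the upper layer, and its reciprocal sits on a neuron of the lower layer. If signals take time to travel, the two synapses multiply different pairs of signals. Moreover, an error on its way down is gated in each layer by whatever example is there when it arrives. The resulting update is not the gradient of the loss, even on average. The usual response is to make such mismatches rare by presenting examples slowly, or to remove them with phases, memory or prediction.

Our main contribution is to show that, for independent examples and delays shared by the units of a layer, the mismatches do not move the equilibria of learning. The reason has three parts.

- In a network without memory, an error that has once met a later example never meets its own example again.
- By independence, such an error affects the mean update only through the *mean* error in the last layer where it was on time.
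- That mean error is what the plastic thresholds (biases) of the layer drive to zero.

The following results assume a target that arrives with the feedforward signal, and the regularity conditions of Section 3.3.

1. **Equilibria.** Suppose a positive fraction of the updates in each layer is matched, however small. With weight decay, the equilibria of the mean dynamics are exactly the critical points of the penalized loss, and each feedback matrix is a positive multiple of the transposed feedforward matrix. If no update of the first layer is matched, that layer decays to zero at equilibrium (Theorem 1).
2. **Convergence.** Suppose in addition that the threshold rates are large and increase quickly enough towards the output, or that the mismatched fraction is below a fixed constant. Then the online algorithm obeys the usual convergence bound for stochastic gradient descent, with no residual term from the delays (Theorem 2).
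3. **Limits.** A timing scheme preserves the critical points of all networks if and only if errors never rejoin their own example (Theorem 3). Grouping examples by class can destroy learning (Theorem 4). Some condition on the threshold rates is needed (Proposition 2).

Section 2 reviews earlier work and Section 3 defines the algorithm. Section 4 explains the analysis and works out two schedules, and Section 5 discusses what remains open. Precise statements and proofs are in the Appendix.

## 2 Related work

Separate feedback weights with the same increments as the feedforward weights were proposed in [2]. Kolen and Pollack [3] added weight decay, which erases the initial difference between the two, and [4] showed that this scales to large networks. Fixed random feedback was introduced in [5]. Updated feedback without decay is studied in [6] and [1], with proofs for simplified networks. A spike-timing rule designed to make the two increments equal is given in [7]. We take weight decay from [3], but our increments are not equal, so the argument given there does not apply.

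The neurons in [8] keep feedforward and feedback signals in separate compartments and learn in two phases. The circuit in [9] removes the phases. In [10, 11] the lag caused by slow membranes is cancelled by neurons that respond prospectively, and [11] bounds the tracking error without this mechanism. Transmission delays are compensated in [12] by predicting future signals. In [13] forward and backward waves run concurrently, and a measure of settling determines how long an example is held. We use two compartments but no compensation of any kind. On the other hand, we treat transmission delays and not slow membranes.

The closest work is [14], which simulates feedback learning in continuous time with plasticity always on. Its analysis isolates the matched part of the update, finds it proportional to the temporal overlap of input and error, and predicts failure when the overlap vanishes. The overlap factors below agree with this. The mismatched part is described there as a bias. Our results concern that part: we compute it at every depth, show that it vanishes at equilibrium, and prove convergence in its presence.

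Pairing errors with later activities was used in [15] to pipeline the training of video models, relying on the similarity of nearby frames. Convergence proofs for delayed gradients, such as [16], concern a different problem. There the gradient belongs to a single example and only the weights are old.

The splitting of a Hebbian product into a covariance and a product of means is classical [17], and is applied to direct feedback alignment in [18]. Our convergence proof uses standard tools: weighted Lyapunov functions for interconnected systems [19], the Poisson equation for Markov noise [20], and descent arguments as in [21, 22].

## 3 The desynchronized algorithm

### 3.1 Delayed connections and Hebbian updates

The network has layers $0,\dots,L$ of arbitrary widths. Its parameters $\theta=(W,R,b)$ are feedforward weights $W_l$ and thresholds $b_l$ for $1\le l\le L$, and feedback weights $R_l$ for $2\le l\le L$. The matrix $R_l$ has the shape of $W_l^\top$. All norms are Euclidean (Frobenius for matrices).

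The examples are $Z_k=(X_k,Y_k)$, $k\in\mathbb Z$. Time $t\in\mathbb Z$ is counted in ticks. Example $k(t)$ is on display at time $t$, where $k(0)=0$ and $k(t)-k(t-1)\in\{0,1\}$.

The feedforward signal present at layer $l$ at time $t$ left layer $l-1$ at a time $a_l(t)\le t$:

$$
x_0(t)=X_{k(t)},\qquad h_l(t)=W_l(t)\,x_{l-1}(a_l(t))+b_l(t),\qquad x_l(t)=\sigma(h_l(t)). \tag{1}
$$

The output is $h_L$. At time $t$, layer $l$ is responding to example $k_l(t)$, where $k_0=k$ and $k_l(t)=k_{l-1}(a_l(t))$.

The feedback signal present at layer $l-1$ at time $t$ left layer $l$ at a time $f_l(t)\le t$. For a loss $\ell(h,y)$, with gradient taken in $h$,

$$
\delta_L(t)=-\nabla\ell\big(h_L(t),Y_{k_L(t)}\big),\qquad
\delta_{l-1}(t)=\sigma'(h_{l-1}(t))\,R_l(t)\,\delta_l(f_l(t)). \tag{2}
$$

Here $\sigma'(h)$ is a diagonal matrix, which we call the *gate*. It is computed from the current input of the layer.

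At every tick $t\ge0$ all parameters are updated:

$$
\begin{aligned}
\Delta W_l&=\eta_t\big[\delta_l(t)\,x_{l-1}(a_l'(t))^\top-\lambda_lW_l(t)\big],\\
\Delta R_l&=\eta_t\big[x_{l-1}(t)\,\delta_l(f_l(t))^\top-\lambda_lR_l(t)\big],\\
\Delta b_l&=\eta_t\,\gamma_l\,\delta_l(t).
\end{aligned}\tag{3}
$$

The $\lambda_l\ge0$ are decay rates and the $\gamma_l>0$ are threshold rates. The initial value $\theta(0)$ is arbitrary, and $\theta(t)=\theta(0)$ for $t<0$.

The natural choice in (3) is $a'_l=a_l$, so that each synapse multiplies the two signals physically present at it. We allow any $a_l(t)\le a_l'(t)\le t$. With no delays, decay or thresholds, (1)–(3) is URFB.

### 3.2 Matched and stale updates

To trace $\delta_l(t)$ back to the output, set $t_l=t$, $t_{m+1}=f_{m+1}(t_m)$ and $j_m=k_m(t_m)$. The error was produced by example $j_L$ and gated in layer $m$ by example $j_m$.

We call $(j_L,\dots,j_l)$ the *history* of $\delta_l(t)$, and of the update of $b_l$. The history of a weight update is the history of its error factor, followed by the index of the example in its activity factor. Thus the update of $R_l$ has the same history as that of $b_{l-1}$.

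An update is *matched* if all entries of its history agree, and *stale* otherwise. Write

$$
\rho_l=\mathbb P(\text{the update of }b_l\text{ is matched}),\qquad
\alpha_l=\mathbb P(\text{the update of }W_l\text{ is matched}).
$$

Then $\rho_L=1$ and $\alpha_l\le\rho_l$, with equality if $a'_l=a_l$. The largest stale fraction is $s=1-\min_l\alpha_l$.

### 3.3 Assumptions and loss function

**(A1) Examples.** The $Z_k$ are independent and identically distributed.

**(A2) Schedule.** The increment $k(t)-k(t-1)$ and the delays $t-a_l(t)$, $t-a'_l(t)$, $t-f_l(t)$ are functions of $M_t$. Here $(M_t)$ is a stationary irreducible finite Markov chain, possibly periodic, independent of the examples. The example changes with positive probability. Each $a_l$ is non-decreasing, so feedforward signals do not overtake one another.

**(A3) Regularity.** The inputs and $\sigma$ are bounded, so that $|x_l|\le B$ for some $B\ge1$. The loss is non-negative and $\mathbb E\,\ell(0,Y)<\infty$. Both $\sigma'$ and $\nabla\ell$ are bounded by $1$ and Lipschitz, the latter uniformly in $y$.

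**(A4) Overlap.** $\alpha_l>0$ for every $l$.

Assumption (A2) covers constant delays, order-preserving jitter, and layers that sample their inputs on independent clocks with bounded waiting times. Assumption (A3) covers $\tanh$ with the cross-entropy loss, and smoothed versions of the saturated linearity and hinge loss of [1], after rescaling the loss.

Under (A4) define

$$
\epsilon_l=\frac{\rho_{l-1}}{\alpha_l}\quad(l\ge2),\qquad \pi_l=\prod_{m>l}\epsilon_m,\qquad
F(W,b)=\mathbb E\,\ell(h_L,Y)+\sum_{l=1}^L\frac{\lambda_l}{2\alpha_l\pi_l}\,|W_l|^2 . \tag{4}
$$

The first term of $F$ is the loss of the ordinary network without delays. The schedule enters only through the coefficients of the penalty. The algorithm itself uses none of these quantities.

**Remark.** Suppose $W_l$ and $R_l^\top$ are confined to a common linear subspace, as in locally connected or convolutional layers, and the increments are projected orthogonally onto it. The proofs of Theorems 1 and 2 then apply to the projected equations, provided every unit keeps its own threshold.

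## 4 Mathematical analysis of desynchronized updates

Let $H_t(\theta)$ be the right side of (3), divided by $\eta_t$, when the parameters are frozen at $\theta$ for all time. Put $\bar H(\theta)=\mathbb E H_t(\theta)$. The *mean dynamics* is $\dot\theta=\bar H(\theta)$, and an *equilibrium* is a zero of $\bar H$.

Write $x_l[z]$, $g_l[z]$ and $\delta_l[z]$ for the activity, gate and feedback signal that a single example $z$ produces without delays. Set

$$
u_l=\mathbb E\,\delta_l[Z],\qquad U_l=\mathbb E\,\delta_l[Z]\,x_{l-1}[Z]^\top .
$$

These are the mean Hebbian terms of synchronous URFB.

Consider first two layers, with $a'_l=a_l$ and $\rho=\rho_1$. A stale error is independent of the activity it meets, so

$$
\begin{aligned}
\dot b_2&=\gamma_2u_2, &\dot W_2&=U_2-\lambda_2W_2,\\
\dot b_1&=\gamma_1\big[\rho u_1+(1-\rho)\,\mathbb E[g_1]R_2u_2\big],\quad
&\dot W_1&=\rho U_1+(1-\rho)\,\mathbb E[g_1R_2u_2X^\top]-\lambda_1W_1,\\
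&&\dot R_2^\top&=\rho U_2+(1-\rho)\,u_2\,\mathbb E[x_1]^\top-\lambda_2R_2^\top .
\end{aligned}
$$

The stale terms need not be small. But each is linear in $u_2$, and the first equation forces $u_2=0$ at equilibrium. What remains gives $R_2=\rho W_2^\top$, and then $\nabla F=0$.

In a deeper network an error may pass through the gates of many different examples. Lemma 1 shows that every stale term in layer $l$ is still linear in $u_l,\dots,u_L$, and that the stale terms of $b_l$ involve only higher layers. The cancellation therefore proceeds from the top down. Under (A1)–(A4) and with positive decay, Theorem 1 gives

$$
\bar H(\theta)=0\iff \mathcal E(\theta):=|\nabla F(W,b)|^2+\sum_{l=2}^L|R_l^\top-\epsilon_lW_l|^2=0 . \tag{5}
$$

Convergence takes more work, because the disturbances feed on each other. Stale terms push $R_l^\top$ away from $\epsilon_lW_l$, and this misalignment corrupts the errors that train the thresholds. However, the misalignment of $R_l$ affects only thresholds below layer $l$, and is driven only by quantities at layer $l$ or above. This ordering yields a Lyapunov function. Under either rate condition of Theorem 2, the online algorithm with time step $N^{-1/2}$ satisfies

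$$
\frac1N\sum_{t<N}\mathbb E\,\mathcal E(\theta(t))=O(N^{-1/2}).
$$

This is the standard rate for synchronous stochastic gradient descent on a smooth non-convex loss [22], although our constant is larger.

### 4.1 Two schedules

Take constant delays $d_l$ upward and $d_l'$ downward between layers $l-1$ and $l$, with $a_l'=a_l$. The round trip from layer $l$ to the output takes $D_l=\sum_{m>l}(d_m+d'_m)$ ticks. An update of $W_l$ or $b_l$ is matched exactly when the example does not change during a certain interval of $D_l$ ticks.

*Fixed presentation time.* If each example is shown for $T$ ticks, then $\alpha_l=\rho_l=\max(0,1-D_l/T)$. Theorem 1 gives a sharp threshold when the decay is positive. For $T>D_1$ the equilibria are given by (5), even if only one tick in each presentation is matched in the first layer. For $T\le D_1$ the output at any equilibrium ignores the input.

*Memoryless presentation.* If the example is replaced at each tick independently with probability $\nu\in(0,1)$, then $\alpha_l=\rho_l=(1-\nu)^{D_l}$. So (A4) holds for all delays and all $\nu$. For this schedule the target may also be late by any fixed time. This only applies label smoothing to the loss (Proposition 1).

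The calculation also interprets a parameter from [1]. That paper interpolates between fixed and updated feedback by setting $\dot R_l^\top=\epsilon\dot W_l$. In our model, whenever the mean errors and the decay vanish, this relation holds with $\epsilon=\epsilon_l$. For memoryless presentation $\epsilon_l=(1-\nu)^{d_l+d'_l}$, the probability that an example outlasts one round trip between the two layers.

### 4.2 When the cancellation fails

Suppose consecutive examples tend to share a class. A stale error is then replaced, in part, by its mean *given the class*, which thresholds do not cancel. In a linear classifier this pushes the weights along the difference of the class means, which can be a bad direction. Theorem 4 shows that the error of the mean dynamics can stay near $1/2$ on separable data, even when stale updates are rare and the grouping is slight.

Memory can also do harm. A stored gate or activity may reunite an error with its own example after it has been gated by a different one. Theorem 3 shows that whenever this has positive probability, some critical point of some network is no longer an equilibrium. A trace that averages activity over a finite window has the same mean dynamics as a random reading time, so the criterion applies to such traces too.

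## 5 Discussion

Two of the obstacles listed in [1] were the need for equal increments at reciprocal synapses and the need for a controlled sequence of updates. Under our assumptions both can be dropped, at any depth and width, once URFB is given plastic thresholds and weight decay. Amit's question about desynchronization thus has a positive answer in this model. The presentation order that makes it work is the independent one, and the grouped order can fail. This suggests an experimental test: blocking threshold plasticity should impair learning more when stimuli change quickly than when they change slowly.

The model has clear limits. Each layer responds to one example at a time. Slow membranes, or different delays on different axons, would blend examples within a layer, and our proofs do not cover this. The target may not arrive early, and we handle a late target only for memoryless presentation. Natural stimuli are correlated in time, and Theorem 4 shows that they cannot be covered in general without a further mechanism. As in [1], activities are signed and the Hebbian rule is bilinear.

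The convergence theorem concerns critical points and not global minima. Its constants are worst-case bounds that grow rapidly with depth and as the overlap shrinks. Some condition on the threshold rates is necessary, but we do not know whether the rates must grow geometrically with the layer.

## Appendix: Statement of theorems and proofs

Assumptions (A1)–(A3) are in force unless stated otherwise.

### Equilibria

Each $k_m$ is non-decreasing, being a composition of non-decreasing maps. Hence

$$
j_{m+1}=k_m\big(a_{m+1}(f_{m+1}(t_m))\big)\le k_m(t_m)=j_m .
$$

Also $k_{l-1}(a'_l(t))\ge k_{l-1}(a_l(t))=k_l(t)$. So every history is a non-decreasing sequence, and in particular:

**(N)** *Once a history leaves its first value, it never returns to it.*

**Lemma 1.** *The mean dynamics has the form*

$$
\begin{aligned}
\dot b_l/\gamma_l&=\rho_lu_l+\sum_{m>l}\Phi^b_{lm}u_m,\\
\dot W_l&=\alpha_lU_l-\lambda_lW_l+\sum_{m\ge l}\Phi^W_{lm}u_m,\\
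\dot R_l^\top&=\rho_{l-1}U_l-\lambda_lR_l^\top+\sum_{m\ge l}\Phi^R_{lm}u_m .
\end{aligned}\tag{6}
$$

*Each $\Phi_{lm}$ is a linear map that depends on $\theta$, has operator norm at most $sB\prod_{l<i\le m}|R_i|$, and vanishes if $\rho_m=0$.*

*Proof.* With frozen parameters, $x_l(t)=x_l[Z_{k_l(t)}]$, and a feedback signal with history $(j_L,\dots,j_l)$ equals

$$
g_l[Z_{j_l}]R_{l+1}\cdots g_{L-1}[Z_{j_{L-1}}]R_L\,\delta_L[Z_{j_L}].
$$

Condition on the schedule. The indices are then fixed and the examples are still independent. Matched updates contribute $u_l$ or $U_l$, which gives the first term in each line of (6).

For a stale update, let $m\ge l$ be the lowest layer with $j_m=j_L$. For a threshold update $m>l$. By (N) we have $j_L=\dots=j_m$, and every remaining entry of the history differs from $j_L$. The feedback signal is therefore $J\,\delta_m[Z_{j_L}]$, where

$$
J=g_l[Z_{j_l}]R_{l+1}\cdots g_{m-1}[Z_{j_{m-1}}]R_m ,
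$$

and $J=I$ if $m=l$. The matrix $J$ and the activity factor $x$, if there is one, are jointly independent of $Z_{j_L}$. So the conditional mean of the Hebbian term (transposed in the case of $R_l$) is $\mathbb E[J]u_m$ or $\mathbb E[Ju_mx^\top]$. This is a linear map of $u_m$ with norm at most $B\prod_{l<i\le m}|R_i|$.

Now average over the schedule. Each update is stale with probability at most $s$, which gives the bound. A term in $u_m$ arises only from a matched signal $\delta_m$. If $\rho_m=0$, then almost surely there is no such signal at any time. ∎

**Theorem 1.**

*(a) Assume (A4) and that all $\lambda_l>0$. Then $\theta$ is an equilibrium if and only if $\nabla F(W,b)=0$ and $R_l=\epsilon_lW_l^\top$ for $2\le l\le L$.*

*(b) Assume (A4) and that all $\lambda_l=0$. Then the equilibria are those of synchronous URFB: $u_l=0$ and $U_l=0$ for all $l$.*

*(c) If $\alpha_1=0$ and $\lambda_1>0$, then $W_1=0$ at every equilibrium.*

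*Proof.* At an equilibrium, $u_l=0$ for every $l$ with $\rho_l>0$. This follows from the first line of (6) by downward induction on $l$: each term $\Phi^b_{lm}u_m$ with $m>l$ vanishes, because either $u_m=0$ or $\rho_m=0$. For the same reason all the sums in (6) vanish. Hence $\theta$ is an equilibrium exactly when

$$
\rho_lu_l=0,\qquad \lambda_lW_l=\alpha_lU_l,\qquad \lambda_lR_l^\top=\rho_{l-1}U_l \tag{7}
$$

in every layer. This proves (b) and (c).

In case (a), equations (7) imply $R_l=\epsilon_lW_l^\top$. Given this relation, the third equation is equivalent to the second. Let $\delta_l^*[z]$ be the back-propagation signal, obtained by using $W_m^\top$ in place of each $R_m$. Then

$$
G^b_l:=-\nabla_{b_l}F=\mathbb E\,\delta_l^*,\qquad
G^W_l:=-\nabla_{W_l}F=\mathbb E\,\delta_l^*x_{l-1}^\top-\frac{\lambda_l}{\alpha_l\pi_l}W_l . \tag{8}
$$

When $R_m=\epsilon_mW_m^\top$ for all $m$, we have $\delta_l[z]=\pi_l\delta^*_l[z]$. Thus $u_l=\pi_lG^b_l$ and $\alpha_lU_l-\lambda_lW_l=\alpha_l\pi_lG^W_l$. The first two equations of (7) therefore say that $\nabla F=0$. ∎

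### Convergence

**Theorem 2.** *Assume (A4) and that all $\lambda_l>0$. Let $r_0$ bound the norms of the initial matrices $W_l(0)$ and $R_l(0)$. There is a constant $Q$, depending only on $L,B,r_0$ and the $\lambda_l,\alpha_l,\rho_l$, and a constant $s_0>0$, depending only on $L,B,r_0$ and the $\lambda_l,\gamma_l$, with the following property. Suppose that either*

*(i) $\gamma_1\ge Q$ and $\gamma_{l+1}\ge Q\gamma_l$ for all $l<L$, or*

*(ii) $s\le s_0$.*

*Then there is a constant $C$ such that, for every non-increasing sequence of time steps with $\eta_0\le\min(1,1/\max_l\lambda_l)$ and every $N$, the algorithm (1)–(3) satisfies*

$$
\sum_{t<N}\eta_t\,\mathbb E\,\mathcal E(\theta(t))\le C\Big(1+\sum_{t<N}\eta_t^2\Big), \tag{9}
$$

*where $\mathcal E$ is defined in (5). Moreover:*

*(a) For large $N$ and $\eta_t=N^{-1/2}$, the average of $\mathbb E\,\mathcal E(\theta(t))$ over $t<N$ is at most $2CN^{-1/2}$.*

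*(b) If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then almost surely $\nabla F\to0$ and $R_l^\top-\epsilon_lW_l\to0$.*

*(c) An isolated equilibrium of the mean dynamics is asymptotically stable if it is a local minimum of $F$, and unstable otherwise.*

*Proof.* **Step 1: the weights stay bounded.** Choose $r_L,r_{L-1},\dots,r_1\ge r_0$ in turn so that $\lambda_lr_l>B\prod_{m>l}r_m$. Let $\Theta$ be the convex set on which $|W_l|,|R_l|\le r_l$ for all $l$, with no constraint on $b$.

If the parameters lie in $\Theta$ up to time $t$, then $|\delta_l|\le\prod_{m>l}r_m$ up to that time. By (3),

$$
|W_l(t+1)|\le(1-\eta_t\lambda_l)r_l+\eta_t\lambda_lr_l=r_l,
$$

and likewise for $R_l$. So $\theta(t)\in\Theta$ for all $t$. The set $\Theta$ depends on neither the threshold rates nor the schedule.

**Step 2: a Lyapunov function.** Put $S_l=R_l^\top-\epsilon_lW_l$. Replacing the factors $R_m$ in $\delta_l[z]$ by $\epsilon_mW_m^\top$ one at a time gives, on $\Theta$,

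$$
\delta_l[z]=\pi_l\delta_l^*[z]+O\Big(\sum_{m>l}|S_m|\Big).
$$

Insert this in (6) and use (8). In $\dot S_l$ the terms in $U_l$ cancel, because $\epsilon_l\alpha_l=\rho_{l-1}$. We obtain

$$
\begin{aligned}
\dot W_l&=\alpha_l\pi_lG_l^W+O\Big(\sum_{m>l}|S_m|+s\sum_{m\ge l}|G^b_m|\Big),\\
\dot b_l/\gamma_l&=\rho_l\pi_lG^b_l+O\Big(\sum_{m>l}|S_m|+s\sum_{m>l}|G^b_m|\Big),\\
\dot S_l&=-\lambda_lS_l+s\,O\Big(\sum_{m>l}|S_m|+\sum_{m\ge l}|G^b_m|\Big).
\end{aligned}\tag{10}
$$

The implied constants depend only on $L$, $B$, the $r_l$ and an upper bound for the $\epsilon_l$.

*Case (i).* Order the blocks as follows:

$$
(\xi_0,\xi_1,\dots,\xi_{2L-1})=(G^W,\;G^b_1,\;-S_2,\;G^b_2,\;\dots,\;-S_L,\;G^b_L).
$$

Then $\mathcal E=\sum_i|\xi_i|^2$. Define the corresponding velocities $v_0=\dot W$, $v_{2l-1}=\dot b_l/\gamma_l$ and, for $l\ge2$, $v_{2l-2}=\dot S_l$. In (10) each block is disturbed only by later blocks. Thus

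$$
\langle\xi_i,v_i\rangle\ge c|\xi_i|^2-K|\xi_i|\sum_{j>i}|\xi_j|,
$$

where $c=\min_l\min(\alpha_l\pi_l,\lambda_l)$ and $K>0$ do not depend on the threshold rates.

Let $q=(1+2K/c)^2$ and $Q=q^2$. Set $\kappa_0=1$, $\kappa_{2l-1}=\gamma_l$ and, for $l\ge2$, $\kappa_{2l-2}=q\gamma_{l-1}$. By (i), $\kappa_{i+1}\ge q\kappa_i$ for all $i$. Define

$$
V=F+\frac12\sum_{l\ge2}\kappa_{2l-2}|S_l|^2,\qquad y_i=\sqrt{\kappa_i}\,|\xi_i| .
$$

Along the mean dynamics,

$$
\dot V=-\sum_i\kappa_i\langle\xi_i,v_i\rangle
\le-c|y|^2+K\sum_{i<j}q^{-(j-i)/2}y_iy_j
\le-\Big(c-\frac K{\sqrt q-1}\Big)|y|^2\le-\frac c2\,\mathcal E .
$$

The middle inequality uses $\sum_iy_iy_{i+n}\le|y|^2$ for each $n\ge1$.

*Case (ii).* If $s\le1/2$, then $\alpha_l,\rho_l\in[1/2,1]$ and $\epsilon_l\in[1/2,2]$. Write $S=(S_2,\dots,S_L)$. By (10) there are $c,K>0$, independent of the schedule, such that

$$
\dot F\le-c|\nabla F|^2+K|\nabla F||S|+Ks\,\mathcal E,\qquad
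\langle S,\dot S\rangle\le-c|S|^2+Ks\,\mathcal E .
$$

Take $V=F+\frac\kappa2|S|^2$ with $\kappa=1+K^2/c^2$. Since $K|\nabla F||S|\le\frac c2|\nabla F|^2+\frac{K^2}{2c}|S|^2$, we get

$$
\dot V\le-\Big(\frac c2-(1+\kappa)Ks\Big)\mathcal E .
$$

It suffices to take $s_0=\min\big(\tfrac12,\ \tfrac{c}{4K(1+\kappa)}\big)$.

In both cases we have a function $V\ge0$ and a constant $c_0>0$ with

$$
\langle\nabla V,\bar H\rangle\le-c_0\,\mathcal E\quad\text{on }\Theta. \tag{11}
$$

By (A3), $\nabla V$ is bounded and Lipschitz on $\Theta$. From here on $C$ denotes constants that do not depend on $N$ or the time steps.

**Step 3: weights that change while signals travel.** Let $d$ bound all delays, and put $\tau=2Ld$. The increment at time $t$ involves only the parameters at times in $[t-\tau,t]$ and the examples with indices in $[k(t-\tau),k(t)]$. After division by $\eta_t$, it is a bounded Lipschitz function of those parameters, uniformly in the examples.

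Set $\eta_t=\eta_0$ for $t<0$. The parameters in the window differ from $\theta(t)$ by at most $C\eta_{t-\tau}$, so

$$
\theta(t+1)=\theta(t)+\eta_tH_t(\theta(t))+O(\eta_{t-\tau}^2).
$$

Put $\psi_t(\theta)=\langle\nabla V(\theta),H_t(\theta)-\bar H(\theta)\rangle$. This function is uniformly Lipschitz on $\Theta$ and has mean zero for each fixed $\theta$. Taylor's formula and (11) give

$$
V(\theta(t+1))\le V(\theta(t))-c_0\eta_t\,\mathcal E(\theta(t))+\eta_t\psi_t(\theta(t))+C\eta_{t-\tau}^2 . \tag{12}
$$

**Step 4: the noise.** For $n\ge0$ let $\mathcal F_n$ be generated by $(M_t)_{t\le n}$ and $(Z_j)_{j\le k(n)}$. Both $\theta(n)$ and $\theta(n+1)$ are $\mathcal F_n$-measurable. Let

$$
\Delta_{n,t}=\psi_t(\theta(n+1))-\psi_t(\theta(n)),
$$

so that $|\Delta_{n,t}|\le C\eta_n$. We claim that for every $n'>n$,

$$
\Big|\sum_{t=n+1}^{n'}\mathbb E[\Delta_{n,t}\mid\mathcal F_n]\Big|\le C\eta_n . \tag{13}
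$$

The windows $\omega_t=(M_{t-\tau},\dots,M_t)$ of positive probability form a finite irreducible chain, with transition matrix $P$. The window $\omega_t$ determines which entries of the histories at time $t$ coincide. For fixed $\theta$ let $\phi(\theta,\omega)=\mathbb E[\psi_t(\theta)\mid\omega_t=\omega]$, and put

$$
\varphi=\phi(\theta(n+1),\cdot)-\phi(\theta(n),\cdot).
$$

The function $\varphi$ is $\mathcal F_n$-measurable, has stationary mean zero, and is bounded by $C\eta_n$.

If $k(t-\tau)>k(n)$, then all examples used at time $t$ are new since time $n$. Given $\mathcal F_n$ and the whole schedule, the mean of $\Delta_{n,t}$ is then $\varphi(\omega_t)$. The number of other times $t>n$ is at most $\tau$ plus the waiting time for the next change of example. By (A2), its conditional mean is bounded. So replacing $\Delta_{n,t}$ by $\varphi(\omega_t)$ changes the sum in (13) by at most $C\eta_n$.

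For a finite irreducible chain, the range of $I-P$ consists of all functions of stationary mean zero. Hence $\varphi=(I-P)\hat\varphi$ with $\max|\hat\varphi|\le C\eta_n$. The sum now telescopes:

$$
\sum_{t=n+1}^{n'}\mathbb E[\varphi(\omega_t)\mid\mathcal F_n]=\big(P\hat\varphi-P^{\,n'-n+1}\hat\varphi\big)(\omega_n).
$$

This proves (13).

We have $\psi_t(\theta(t))=\psi_t(\theta(0))+\sum_{0\le n<t}\Delta_{n,t}$ and $\mathbb E\psi_t(\theta(0))=0$. Since $\eta_t$ is non-increasing, summation by parts and (13) yield

$$
\mathbb E\sum_{t<N}\eta_t\psi_t(\theta(t))
=\sum_{n<N-1}\mathbb E\sum_{t=n+1}^{N-1}\eta_t\,\mathbb E[\Delta_{n,t}\mid\mathcal F_n]\le C\sum_{n<N}\eta_n^2 .
$$

Now sum (12) over $0\le t<N$ and take expectations. Using $V\ge0$ and $\sum_{t<N}\eta_{t-\tau}^2\le\tau+\sum_{t<N}\eta_t^2$, we obtain (9). Part (a) follows at once.

**Step 5: parts (b) and (c).** Put $e_t=\mathcal E(\theta(t))^{1/2}$. Under the hypotheses of (b), inequality (9) gives $\sum\eta_te_t^2<\infty$ almost surely. Also $|e_{t+1}-e_t|\le C\eta_t$.

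Suppose $e_t>2\varepsilon$, and let $t'$ be the first time with $\eta_t+\dots+\eta_{t'}>\varepsilon/C$. Then $e_n\ge\varepsilon$ for $t\le n\le t'$, so $\sum_{n\ge t}\eta_ne_n^2\ge\varepsilon^3/C$. This can hold for only finitely many $t$. Hence $e_t\to0$, which is (b).

For (c), note that $|U_l|\le B\prod_{m>l}|R_m|$. By (7) and downward induction, every equilibrium lies in the interior of $\Theta$. In the coordinates $(W,b,S)$ we see that the critical points of $V$ are the equilibria, and that its local minima correspond to those of $F$.

An isolated critical point that is a local minimum is a strict one, so (11) gives asymptotic stability. If the point is not a local minimum, there are starting points arbitrarily near it with a smaller value of $V$. A solution from such a point cannot stay in a small closed ball around the equilibrium, because by (11) it would accumulate at a different equilibrium. ∎

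### A late target

**Proposition 1.** *Consider memoryless presentation with constant delays, as in Section 4.1. Suppose the target in (2) is $Y_{k_L(t-d_*)}$ for a fixed $d_*\ge0$, and put $\mu=1-(1-\nu)^{d_*}$. Then Theorems 1 and 2 hold with the loss in $F$, $u_l$ and $U_l$ replaced by*

$$
\ell_\mu(h,y)=(1-\mu)\,\ell(h,y)+\mu\,\mathbb E\,\ell(h,Y).
$$

*Proof.* Each history is now preceded by the index $j_*\le j_L$ of the target. The event $j_*<j_L$ depends on an interval of $d_*$ ticks, disjoint from the intervals that determine the equalities in the rest of the history. It is therefore independent of those equalities, and has probability $\mu$. On this event $Y_{j_*}$ is independent of all other examples in the history.

The Hebbian terms are linear in the output error. Averaging over this event and over $Y_{j_*}$ thus replaces $\nabla\ell$ by $\nabla\ell_\mu$. So the mean dynamics is that of a punctual target with the loss $\ell_\mu$, which satisfies (A3). Steps 3 and 4 hold with $\tau+d_*$ in place of $\tau$. ∎

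### Limits of the cancellation

We now allow memory. The gates in (2) and the activities in (3) may be read at arbitrary past times, with layer-wise lags that are functions of $M_t$. A history still lists the example behind each factor, but it need not satisfy (N).

Below, the Huber loss is $\frac12(h-y)^2$ for $|h-y|\le1$, and $|h-y|-\frac12$ otherwise.

**Theorem 3.** *Fix a depth and a schedule with memory, and let all $\lambda_l=0$. The following are equivalent.*

*(a) Almost surely every history satisfies (N).*

*(b) For all networks, losses and data satisfying (A1) and (A3), every critical point of $\mathbb E\,\ell(h_L,Y)$, together with $R_l=W_l^\top$, is an equilibrium.*

*Proof.* The only property of histories used in the proof of Lemma 1 was (N). So under (a), each mean increment is a multiple of $u_l$ or $U_l$ plus terms linear in the $u_m$. All of these vanish at a critical point with $R_l=W_l^\top$.

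Conversely, suppose (N) fails. Then, with positive probability, some history has $j_i\ne j_L$ at the gate of a fixed hidden layer $i$, and returns to $j_L$ at a fixed later entry. There are two cases.

- The later entry is the gate of a layer $i'<i$. By stationarity, the same pattern occurs with positive probability in the update of some $b_l$ with $l\le i'$.
- The later entry is the activity $x_{l-1}$ in the update of $W_l$ or $R_l$, with $l\le i$.

Take one unit per layer, and let $X$ be uniform on $\{0,1,4\}$. Let $\sigma$ be smooth with $0\le\sigma'\le1$, equal to the identity on $[-\frac12,\frac12]$, and constant on $(-\infty,-2]$ and on $[2,\infty)$. Set all thresholds to zero, and choose positive weights from the bottom up as follows.

- In layer $i$, arrange $h_i\ge2$ for $X=1$ and $X=4$. Its gate is then $g_i=\mathbf 1\{X=0\}$.
- In the first case, also arrange $h_{i'}=X/2$, so that $g_{i'}=\mathbf 1\{X\ne4\}$.
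- In all other hidden layers, arrange $|h|\le\frac12$, so that the gate is $1$.

Use the Huber loss, with targets chosen so that the output error $e$ equals $0,1,-1$ for $X=0,1,4$ respectively.

This is a critical point. In layer $i$ and below, the back-propagated error vanishes, since $g_ie=0$. Above layer $i$ it is a constant multiple of $e$. It has mean zero, and so does its product with the incoming activity, which is the same for $X=1$ and $X=4$.

The offending mean increment is a positive multiple of

$$
\mathbb E\big[v(X_j)\,g_i(X_{j_i})\,e(X_{j_L})\big],
$$

where $j$ is the index at the later entry. Here $v=g_{i'}$ in the first case, and $v(X)=X$ in the second. Condition on the schedule. If $j_i=j_L$, the product is zero. If both $j_i$ and $j$ differ from $j_L$, its mean is zero. If $j_i\ne j_L=j$, its mean is $\mathbb E[g_i]\,\mathbb E[ve]$, which is $1/9$ in the first case and $-1/3$ in the second. This last event has positive probability, so the point is not an equilibrium. ∎

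The last two results use a single linear unit $h=\langle w,x\rangle+b$, so that $L=1$. Take $a_1(t)=t-1$ and $a'_1(t)=t$, and replace the example at each tick independently with probability $1-\alpha$. An update of $w$ is matched with probability $\alpha$. Otherwise it pairs the error of one example with the input of the next.

In Theorem 4 we replace (A1) by *grouped presentation*. The labels are $\pm1$ and form a stationary sequence. With probability $\chi$ a label is copied from the previous example, and otherwise it is drawn uniformly. Given the labels, the inputs are drawn independently from their classes.

**Theorem 4.** *For any $\alpha,\chi\in(0,1)$ and $p\in(0,\frac12)$ there is a balanced, linearly separable distribution on four points of $\mathbb R^2$ with the following properties under the logistic loss.*

*(a) With grouped presentation, for all $\lambda,\gamma>0$, every solution of the mean dynamics has classification error at least $(1-p)/2$ from some time on.*

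*(b) With independent presentation, for all $\gamma>0$ and all sufficiently small $\lambda>0$, every solution converges to a classifier with no errors.*

*Proof.* Put $A=3/((1-\alpha)\chi p)$. Let $X=Y\zeta$, where $\zeta$ is independent of $Y$. It equals $\zeta_1=(1,A)$ with probability $p$, and $\zeta_2=(1,-1)$ otherwise. The first coordinate separates the classes.

The output error is $e=Y/(1+\exp(Yh))$, so $e=Y|e|$. Since $\mathbb EX=0$,

$$
\dot w=\mathbb E\Big[|e|\big(\alpha\zeta+(1-\alpha)\chi\,\mathbb E\zeta\big)\Big]-\lambda w .
$$

We have $\langle\zeta,\zeta_2\rangle\le2$ and $\langle\mathbb E\zeta,\zeta_2\rangle=2-p-pA$. So the vector in the inner parentheses has inner product at most $2-(1-\alpha)\chi pA=-1$ with $\zeta_2$. Therefore

$$
\frac d{dt}\langle w,\zeta_2\rangle\le-\mathbb E|e|-\lambda\langle w,\zeta_2\rangle .
$$

The event that $\zeta=\zeta_2$ and $Yb\le0$ has probability at least $(1-p)/2$, and on it $Yh\le\langle w,\zeta_2\rangle$. Decay keeps $w$ bounded, so $\mathbb E|e|$ is bounded below by a positive constant. Hence $\langle w,\zeta_2\rangle<0$ from some time on, and every example in this event is then misclassified. This proves (a).

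With independent presentation the stale term vanishes, so $\dot w=-\alpha\nabla_wF$ and $\dot b=-\gamma\,\partial_bF$. The function $F$ is strictly convex and coercive, so every solution converges to its minimizer. By separability, $\min F\to0$ as $\lambda\to0$. A misclassified point would contribute at least $(p/2)\log2$ to $F$. This proves (b). ∎

**Proposition 2.** *For the same unit and schedule, and any $\alpha\in(0,1)$ and $\lambda,\gamma>0$, there is a problem satisfying (A1)–(A4) in which $F$ is convex and the only equilibrium is repelling.*

*Proof.* Use the Huber loss. Let $(X,Y)$ equal $(1,0)$ with probability $\frac12$, and each of $(-A,2)$ and $(-A,-2)$ with probability $\frac14$. Near the origin,

$$
F=\tfrac14(w+b)^2+\tfrac\lambda{2\alpha}w^2+\text{const}.
$$

By convexity the origin is the only critical point, and by Theorem 1 it is the only equilibrium.

Near the origin $u_1=U_1=-(w+b)/2$, and the stale term is $(1-\alpha)u_1\mathbb EX$. Thus

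$$
\dot w=\beta(w+b)-\lambda w,\qquad \dot b=-\tfrac\gamma2(w+b),\qquad \beta=\tfrac{(1-\alpha)(A-1)}4-\tfrac\alpha2 .
$$

This linear system has determinant $\lambda\gamma/2>0$. Its trace $\beta-\lambda-\gamma/2$ is positive for large $A$, and both eigenvalues then have positive real part. ∎
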